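# Information Distance versus Statistical Error: On the Sample Complexity of Divergence Measures in Big Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A divergence is useful on a large alphabet only if its size can be read from data. We study the number of samples needed to tell $D_f(P\|Q)\le a$ from $D_g(P\|Q)\ge b$ as $k\to\infty$. Here the generators $f,g$ are finite at zero, the levels $a,b>0$ are fixed, and $Q$ is the worst known reference with probabilities at least $1/k$. For generators satisfying a doubling condition, and outside finitely many levels $b$, every nontrivial solvable problem costs either $\Theta(k^{1-1/m})$ for an integer $m\ge2$ or $\Theta(k/\log k)$. An extremal problem for majorants of $g$ decides which. In the second case we also determine the leading constant, for all but countably many $b$. For $f=g$ of regular superpolynomial growth, we find the exact order at every level $b>a$ except possibly one. Within these two classes, a divergence can be tested at every gap with $o(k/\log k)$ samples if and only if its generator is entire with logarithmic maximum modulus $o(r^{1/3})$. The message identification (M-I) divergence costs $\Theta(k\log k)$. However, when it defines closeness and $g$ has polynomial growth, every level above the overlap of the two hypotheses can be tested with $O(k^{1-c})$ samples for some $c>0$.

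**Index Terms:** $f$-Divergence, M-I Divergence, Tolerant Testing, Large Alphabets, Entire Functions, Outlier Detection

## I. Introduction

In big data analysis, the departure of a source from a reference is usually summarized by an information divergence, and many divergences are available. She, Liu and Fan [1] asked how to choose among them, given that a small information distance may be lost in statistical error. They proposed the M-I divergence
$$D_\varpi(P\|Q)=\log\sum_i p_ie^{\varpi p_i/q_i}-\varpi,\qquad \varpi>0,$$
estimated it on a fixed alphabet, and applied it to outlier detection.

Amplification enlarges the error together with the distance. We therefore compare divergences by the number of samples needed to tell a small distance from a large one. On large alphabets this number has been found for particular divergences. We determine it for broad classes, and identify when amplification helps.

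### A. Known Results on Divergence Testing

On $k$ symbols, estimating entropy or total variation (TV) distance to uniformity with constant accuracy takes $\Theta(k/\log k)$ samples [2], [3]. The minimax rates are known up to constants [4]–[6], and the dependence of TV testing on its two levels is known up to logarithms [7]. In contrast, closeness in $\chi^2$ can be tested against distance in TV with $O(\sqrt k)$ samples [8].

The closest work is that of Daskalakis, Kamath and Wright [9]. They asked which pairs of distances are sublinearly testable, and treated TV, Hellinger, Kullback-Leibler (K-L), $\chi^2$ and $\ell_2$. For Rényi entropy of order $\alpha>1$, the cost is $\Theta(k^{1-1/\alpha})$ at integer orders and nearly linear otherwise [10]; see [11] for recent refinements. Many of these works allow the accuracy to shrink with $k$. We fix the levels, and in return treat general divergences and obtain leading constants.

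Our proofs use several established ideas. Duality between linear estimators and pairs of priors is developed in [3], [12]. Moment matching and the separate treatment of rare and frequent symbols come from [4], [5], [13]–[15]. The special role of polynomials is familiar in Gaussian models [14], [16], where Bernstein's constant also appears [15]. The passage from polynomials to entire functions goes back to Bernstein.

### B. The Divergence Testing Problem

**Definition 1.** A *generator* is a continuous convex function $f:[0,\infty)\to[0,\infty)$ with $f(1)=0$. It defines $D_f(P\|Q)=\sum_iq_if(p_i/q_i)$. Its *local degree* is
$$d_f(x)=\frac{xf'(x)}{1+f(x)},\qquad x\ge1,$$
where $f'$ is the right derivative. We call $f$

- *doubling* if $d_f$ is bounded, or equivalently $f(2x)=O(1+f(x))$;
- *amplifying* if $d_f$ is unbounded, eventually $C^1$ and nondecreasing, and $xd_f'(x)/d_f(x)\to\rho\in[0,\infty)$;
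- *subcritical* if $\log(1+f(x))=O(x^\sigma)$ as $x\to\infty$ for some $0<\sigma<1/2$.

Nonnegativity is only a normalization, obtained by subtracting a tangent at $1$. TV, Hellinger, K-L, $\chi^2$ and the power divergences of positive order are doubling.

**Definition 2.** Fix generators $f,g$ and levels $a,b>0$. Let $n^*(k)$ be the least $n$ such that, for every known $Q$ with all $q_i\ge1/k$, some test on $n$ i.i.d. samples from a distribution $P$ on the same alphabet distinguishes
$$H_0:D_f(P\|Q)\le a\qquad\text{from}\qquad H_1:D_g(P\|Q)\ge b$$
with both error probabilities at most $1/3$.

All our lower bounds on $n^*$ already hold for uniform $Q$. Logarithms are natural. Constants, including those in $\lesssim$ and $\asymp$, may depend on $f,g,a,b$ but not on $k$. The table lists some consequences of our results for $f=g$ and $0<a<b<\sup D_f$.

| Divergence or generator | Order of $n^*(k)$ |
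|---|---|
| Polynomial of degree $m\ge2$ | $k^{1-1/m}$ |
| TV, Hellinger, K-L, noninteger Rényi | $k/\log k$ |
| $\lvert x-1\rvert^3$ | $k/\log k$ for $b$ below a threshold, $k^{2/3}$ above it |
| $\sum_jx^j/(rj)!$ minus its tangent at $1$, for $r=1,2,\dots$ | $k(\log k)^{2-r}$ |
| M-I | $k\log k$ |

### C. Organization

Section II introduces the thresholds that govern the problem. Section III constructs the test and states the main theorems. Section IV applies them to divergence selection and outlier detection, and Section V concludes. The longer proofs are in the appendices.

## II. The Properties of the Separation Thresholds

Write $\mu(h)=\int h\,d\mu$. Let $\mathcal M$ be the set of compactly supported probability measures on $[0,\infty)$ with mean $1$ and $\mu(f)\le a$, and let $\mathcal M_X$ consist of those supported on $[0,X]$. Put
$$S(h)=\sup_{\mu\in\mathcal M}\mu(h).$$
Under $H_0$, the law of the likelihood ratio $x_i=p_i/q_i$ under $Q$ belongs to $\mathcal M$.

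For $\Omega\ge0$, let $\mathcal E_\Omega$ be the class of real entire functions $h$ for which $y\mapsto h(y^2)$ has exponential type at most $\Omega$. That is, $\limsup_{|z|\to\infty}|z|^{-1/2}\log|h(z)|\le\Omega$.

**Definition 3.** The *separation thresholds* are $\bar b=S(g)$ and
$$b_m=\inf\{S(h):h\ge g,\ h\text{ a polynomial of degree}\le m\},$$
$$B(\Omega)=\inf\{S(h):h\ge g,\ h\in\mathcal E_\Omega\}.$$
The inequalities are required on $[0,\infty)$, and $\inf\emptyset=\infty$.

Clearly $b_1\ge b_2\ge\dots\ge B(0)\ge B(\Omega)\ge\bar b$. Moreover $b_1=g(0)+g'(\infty)=\sup D_g$, so $H_1$ is empty for $b>b_1$. For $b<\bar b$, the hypotheses overlap when $k$ is large. The range of interest is thus $\bar b<b<b_1$.

### A. The Growth Property

For $0<\sigma<1/2$, let $u(z)=\operatorname{Re}(-z)^\sigma/\cos\pi\sigma$. This function is continuous on $\mathbb C$, harmonic off $[0,\infty)$, equal to $x^\sigma$ on $[0,\infty)$, and comparable to $|z|^\sigma$.

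**Proposition 1.**

(i) *If $X\ge2$, $h\ge0$ on $[0,X]$, and $\mu(h)\le s$ for all $\mu\in\mathcal M_X$, then $h(x)\le Cs(1+x+f(x))$ on $[0,X]$. The constant depends only on $f$ and $a$.*

(ii) *If $h\in\mathcal E_\Omega$, $\gamma\ge0$, and $\log|h(x)|\le\alpha+\gamma x^\sigma$ for $x\ge0$, then*
$$\log|h(z)|\le\alpha+\gamma u(z)+\Omega\,|\operatorname{Im}\sqrt z|.\tag{1}$$

(iii) *A member of $\mathcal E_0$ with polynomial growth on $[0,\infty)$ is a polynomial.*

*Proof.* Let $\nu_x=x^{-1}\delta_x+(1-x^{-1})\delta_0$ for $x\ge1$, and $\nu_x=(\delta_x+\delta_{2-x})/2$ for $x<1$. With $t=\min\{1,a/\nu_x(f)\}$, the measure $t\nu_x+(1-t)\delta_1$ lies in $\mathcal M_X$. It gives $x$ mass at least $c/(1+x+f(x))$, which proves (i).

For (ii) we use the Phragmén–Lindelöf theorem [17, Thm. 6.2.4]: a function of exponential type $\Omega$ in the upper half-plane, bounded by $A$ on the real line, is bounded by $Ae^{\Omega\operatorname{Im}y}$. Apply it to $h(y^2)\exp(-\gamma(-iy)^{2\sigma}/\cos\pi\sigma)$. For (iii), apply it to $h(y^2)(y+i)^{-D}$ with $D$ large, and use Liouville's theorem. ∎

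### B. The Duality Property

For $L\ge1$ and $X\ge2$, let $v(L,X)$ be the maximum of $\mu_1(g)$ over probability measures $\mu_1$ on $[0,X]$ that share their first $L$ moments with some $\mu_0\in\mathcal M_X$.

**Proposition 2.** *For each $m\ge1$, $\liminf_{X\to\infty}v(m,X)\ge b_m$. If $f$ is subcritical, $X\to\infty$ and $2L/\sqrt X\to\Omega$, then $\liminf v(L,X)\ge B(\Omega)$.*

*Proof.* Apply the minimax theorem to $\mu_1(g-\pi)+\mu_0(\pi)$, where $\pi$ ranges over polynomials of degree at most $L$. The pairs of measures form a weakly compact convex set, so
$$v(L,X)=\inf\Big\{\max_{\mu\in\mathcal M_X}\mu(h):\ \deg h\le L,\ h\ge g\text{ on }[0,X]\Big\}.$$
Take a subsequence along which $v(L,X)$ has a finite limit $s$, and choose nearly optimal polynomials $h$. By Proposition 1(i), $0\le h\le C(1+x+f)$ on $[0,X]$. Any locally uniform limit of these polynomials majorizes $g$ and has $S\le s$. For fixed degree such a limit exists, which proves the first claim.

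For the second, we have $\log h\le\alpha+\gamma x^\sigma$ on $[0,X]$ with fixed $\alpha,\gamma>0$. Let $\Gamma$ be the Green function of $\mathbb C\setminus[0,X]$ with pole at infinity. It satisfies
$$|z|+|z-X|=X\cosh\Gamma(z),\tag{2}$$
and hence $\Gamma(z)\le2\sqrt{|z|/X}$. The Bernstein–Walsh inequality gives $\log|h|-L\Gamma\le\alpha+\gamma X^\sigma$ everywhere.

Thus $\log|h|-L\Gamma-\alpha-\gamma u$ is nonpositive on $[0,\infty)$. It is subharmonic elsewhere and tends to $-\infty$ at infinity. By the maximum principle,
$$\log|h(z)|\le\alpha+\gamma u(z)+2L\sqrt{|z|/X}.$$
Montel's theorem now yields a limit in $\mathcal E_\Omega$. ∎

### C. The Limiting Property

Fix an even real entire function $K$ with $\int K=1$ and $|K(t+is)|\le C\exp(|s|-2|t|^{3/4})$. One may take the Fourier transform of an even Gevrey bump function of order $5/4$ supported on $[-1,1]$ [18, Sec. 1.3].

**Lemma 1.** *Let $0<\varepsilon\le1$ and $\Omega>0$. Suppose that $\Psi$ is even and continuous, and that*
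$$|\Psi(y)-\Psi(y')|\le\varepsilon+\varepsilon|\Omega(y-y')|^{3/4}.$$
*Then there is an even real entire $H$ with $|He^{-\Psi}-1|\le C\varepsilon$ on $\mathbb R$ and $|H(y+is)|\le Ce^{\Psi(y)+\Omega|s|}$. The constant is absolute.*

*Proof.* Convolve $e^\Psi$ with $\Omega K(\Omega\,\cdot)$. Both bounds follow from the estimate on $K$ and the inequality $e^{\varepsilon t}-1\le\varepsilon e^t$ for $t\ge0$. ∎

From now on put $w=1+g$. The function $\Psi(y)=\log w(y^2)$ is uniformly continuous on $[-1,1]$ and has derivative $2d_g(y^2)/y$ almost everywhere outside. Hölder's inequality gives, for $|y|,|y'|\le\sqrt Y$,
$$|\Psi(y)-\Psi(y')|\le\varepsilon+\big(C_\varepsilon+CI(Y)^{1/4}\big)|y-y'|^{3/4},\qquad I(Y)=\int_1^Y\frac{d_g(x)^4}{x^{5/2}}\,dx.\tag{3}$$

**Proposition 3.**

(i) *If $f$ is subcritical, then $B$ is right-continuous, and the infimum defining $B(\Omega)$ is attained when finite.*

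(ii) *If $f$ is doubling, then $B(0)=b_D$ for some finite $D$.*

(iii) *If $d_g=O(x^\sigma)$ with $\sigma<1/3$, then $B(\Omega)\to\bar b$ as $\Omega\to\infty$.*

*Proof.* By Proposition 1(i) and (ii), majorants of $g$ with bounded type and bounded $S(h)$ form a normal family. Passing to limits in (1) proves (i). Part (ii) follows from Proposition 1(i) and (iii).

In (iii) we have $I(\infty)<\infty$, so Lemma 1 applies for any $\varepsilon$ once $\Omega$ is large. Multiplying $H(\sqrt z)$ by a constant and subtracting $1$ gives $h\in\mathcal E_\Omega$ with $w\le1+h\le(1+C\varepsilon)w$. ∎

## III. Sample Complexity of Divergence Testing

### A. Construction of the Test

Let $N\sim\mathrm{Poi}(\lambda x)$. A function $\psi(x)=\sum_jc_jx^j$ in $\mathcal E_\Omega$ has the unbiased estimator
$$\hat\psi(N)=\sum_jc_j\lambda^{-j}N(N-1)\cdots(N-j+1).$$
If $\zeta$ is a standard complex Gaussian variable, then
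$$\mathbb E\hat\psi(N)^2=\sum_{j\ge0}\frac{(x/\lambda)^j}{j!}\psi^{(j)}(x)^2=\mathbb E\big|\psi\big(x+\sqrt{x/\lambda}\,\zeta\big)\big|^2.\tag{4}$$
The terms with $j\ge1$ sum to the variance. For polynomials, (4) follows by differentiating the identity $\mathbb E[(1+s/\lambda)^N(1+t/\lambda)^N]=e^{(s+t)x+stx/\lambda}$ and using $\mathbb E|\zeta|^{2j}=j!$. It extends to $\mathcal E_\Omega$ by dominated convergence, since $|c_j|\le C/j!$.

More generally, let $Z$ be a possibly randomized function of a $\mathrm{Poi}(\lambda x)$ count, with mean $M(x)$ and variance $V(x)$.

**Algorithm 1: Divergence test.**

*Input:* $Q$, a rate $\lambda$, a statistic $Z$, and a function $h\ge g$ with $S(h)<b$.

1. Draw $\mathrm{Poi}(\lambda k)$ samples from $P$.
2. Thin the count of symbol $i$ into $\lfloor kq_i\rfloor$ independent $\mathrm{Poi}(\lambda x_i)$ counts.
3. Average $Z$ over these counts to obtain $\bar Z_i$.
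4. Decide $H_1$ if $\sum_iq_i\bar Z_i>1+(S(h)+b)/2$.

Put $w_k=\min\{w,(1+b)k\}$.

**Lemma 2.** *Suppose that $\lambda k\to\infty$ and that, for all large $k$ and all $x\ge0$,*
$$(1-\eta)w_k\le M\le(1+\eta)(1+h),\qquad V\le\eta(kM+M^2).\tag{5}$$
*If $\eta$ is small enough in terms of $b$ and $S(h)$, then Algorithm 1 has error probabilities $O(\eta)$, and $n^*(k)\le(1+o(1))\lambda k$.*

*Proof.* The statistic in Step 4 has mean $F=\sum_iq_iM(x_i)\ge1/2$. Since $\lfloor kq_i\rfloor\ge kq_i/2$ and $M(x_i)/k\le F$, its variance is at most
$$\frac2k\sum_iq_iV(x_i)\le2\eta(F+F^2)\le6\eta F^2.$$
Under $H_0$, $F\le(1+\eta)(1+S(h))$. Under $H_1$, $F\ge(1-\eta)(1+b)$, because a single truncated term already contributes $1+b$ to $\sum_iq_iw_k(x_i)$. Apply Chebyshev's inequality and the concentration of the Poisson sample size. ∎

For frequent symbols, unbiased estimation may be too noisy. Fix $\theta>0$ and split a $\mathrm{Poi}((1+\theta)\lambda x)$ count into independent counts $N\sim\mathrm{Poi}(\lambda x)$ and $N'\sim\mathrm{Poi}(\theta\lambda x)$. Define
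$$Z=\begin{cases}\hat\psi(N),&N'\le\theta\lambda X,\\ w_k(N/\lambda),&N'>\theta\lambda X.\end{cases}\tag{6}$$

**Lemma 3.** *Let $\varepsilon>0$ be small, and let $\lambda,X,\psi$ depend on $k$. Suppose that, for large $k$:*

(a) *$\lambda X/\log k\to\infty$;*

(b) *$(1-\varepsilon)w_k\le\psi\le(1+\varepsilon)(1+h)$ on $[0,4X]$;*

(c) *$\mathbb E\hat\psi(N)^2$ is $o(k)$ uniformly for $x\le4X$, and is at most $k^{x/X}$ for $x>4X$;*

(d) *$y\mapsto\log w_k(y^2)$ is $\varepsilon\sqrt\lambda$-Lipschitz on $[\sqrt X/4,\infty)$.*

*Then the statistic (6) satisfies (5) with $\eta=C\varepsilon$, where $C$ is absolute.*

*Proof.* We use the Poisson tail bounds $\mathbb P\{\pm(\sqrt N-\sqrt{\mathbb EN})\ge t\}\le e^{-t^2}$.

For $x\le X/4$, the second branch of (6) has probability at most $e^{-\theta\lambda X/4}$. For $x>4X$, the first has probability at most $e^{-\theta\lambda x/4}$. By (a), (c) and $w_k=O(k)$, these events change the first two moments of $Z$ by $o(1)$, uniformly in $x$.

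For $x\ge X/4$, we have $\sqrt{N/\lambda}\ge\sqrt X/4$ except with probability $e^{-\lambda X/16}$. On that event, (d) gives
$$\Big|\log\frac{w_k(N/\lambda)}{w_k(x)}\Big|\le\varepsilon\big|\sqrt N-\sqrt{\lambda x}\big|.$$
Therefore
$$\mathbb E\big(w_k(N/\lambda)-w_k(x)\big)^2\le C\varepsilon^2w_k(x)^2+o(1).\tag{7}$$

The mean $M$ is a convex combination of the two branch means, so (b) and (7) give the required bounds on $M$. For $x>4X$, (7) also bounds the variance. For $x\le4X$, we have $w_k^2\le4\psi^2\le4\mathbb E\hat\psi(N)^2=o(k)$. Hence $V\le\mathbb EZ^2=o(k)$ there. ∎

### B. Indistinguishable Pairs of Priors

Write $\nu^{(\lambda)}=\int\mathrm{Poi}(\lambda x)\,\nu(dx)$.

**Lemma 4.** *Let $\nu_0,\nu_1$ be probability measures on $[0,Y]$, where $Y\ge1$ and all three may depend on $k$. Put $\Lambda=Y+\max_{[0,2Y]}(f+g)$. Suppose that $\Lambda=k^{o(1)}$, both means are $1+o(1/\Lambda)$, and*
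$$\limsup\nu_0(f)<a,\qquad\liminf\nu_1(g)>b.$$
*If $\lambda k\to\infty$ and the $k$-fold products of $\nu_0^{(\lambda)}$ and $\nu_1^{(\lambda)}$ are within $1/4$ in TV, then $n^*(k)\ge(1-o(1))\lambda k$.*

*Proof.* Let $Q$ be uniform. Draw $x_1,\dots,x_k$ independently from $\nu_j$, and set $s=k^{-1}\sum_ix_i$ and $p_i=x_i/(ks)$. Then $s=1+o_{\mathbb P}(1/\Lambda)$.

By convexity, $t\mapsto f(tx)$ and $t\mapsto g(tx)$ are $2\Lambda$-Lipschitz on $[1/2,3/2]$ for $x\le Y$. Chebyshev's inequality thus shows that $P$ satisfies $H_j$ with probability $1-o(1)$.

Independent $\mathrm{Poi}(\lambda x_i)$ counts form a sample from $P$ of size $(1+o_{\mathbb P}(1))\lambda k$. A valid test using $(1-\varepsilon)\lambda k$ samples would distinguish the two products with total error $2/3+o(1)$. Their total error is at least $3/4$. ∎

**Lemma 5.** *If probability measures $\mu_0,\mu_1$ on $[0,X]$ share their first $L$ moments, then for every $\tau>0$,*
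$$\|\mu_0^{(\lambda)}-\mu_1^{(\lambda)}\|_1\le\frac4{e^\tau-1}\exp\big(\lambda X(\cosh\tau-1)-L\tau\big).$$

*Proof.* The $\ell_1$-valued entire function $z\mapsto(e^{-\lambda z}(\lambda z)^j/j!)_{j\ge0}$ has norm $e^{\lambda(|z|-\operatorname{Re}z)}$. On the ellipse $\Gamma=\tau$, (2) bounds this norm by $A=e^{\lambda X(\cosh\tau-1)}$. Its $r$-th Chebyshev coefficient on $[0,X]$ therefore has norm at most $2Ae^{-r\tau}$. The terms with $r\le L$ cancel, and we sum the others. ∎

### C. Main Theorems

**Theorem 1.** *Let $f,g$ be any generators, and let $m\ge2$. If $b>b_m$, then $n^*(k)\lesssim k^{1-1/m}$. If $b<b_{m-1}$, then $n^*(k)\gtrsim k^{1-1/m}$.*

**Theorem 2.** *Suppose that $d_f,d_g=O(x^\sigma)$ for some $0<\sigma<1/3$. Then, for every $\Omega\ge0$,*
$$B(\Omega)<b\ \Longrightarrow\ \limsup_{k\to\infty}\frac{n^*(k)\log k}{k}\le\frac{\Omega^2}4,$$
$$B(\Omega)>b\ \Longrightarrow\ \liminf_{k\to\infty}\frac{n^*(k)\log k}{k}\ge\frac{\Omega^2}4.$$
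*The second implication requires only that $f$ and $g$ be subcritical.*

In the setting of Theorem 2, let $b>\bar b$. Then $\Omega_b=\inf\{\Omega:B(\Omega)<b\}$ is finite by Proposition 3(iii). Unless $b$ is one of the countably many values that $B$ takes on a whole interval,
$$n^*(k)=\Big(\frac{\Omega_b^2}{4}+o(1)\Big)\frac k{\log k}.\tag{8}$$
Theorems 1 and 2, together with Proposition 3, give the following classification.

**Corollary 1.** *Let $f,g$ be doubling. Let $\bar b<b<b_1$, with $b$ different from the finitely many values $b_m$. If $b>B(0)$, then $n^*(k)\asymp k^{1-1/m}$, where $m$ is the least index with $b_m<b$. If $b<B(0)$, then $n^*(k)\asymp k/\log k$.*

Faster growth produces other orders. For amplifying $f$, let $x_k>1$ solve $1+f(x_k)=k$, and put
$$T(k)=\frac{k\,d_f(x_k)^2}{x_k}.$$

**Theorem 3.** *Let $f=g$ be amplifying, and let $0<a<b$. Then*
$$T(k)\lesssim n^*(k)\lesssim T(k)+\frac{k}{\log k}.$$
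*The lower bound is the exact order if $b>B(0)$. The upper bound is the exact order if $b<B(0)$.*

Theorems 1–3 are proved in Appendices A–C.

## IV. Application to Big Data Analysis

### A. Selection of a Divergence

**Corollary 2.** *Let $f=g$ be doubling or amplifying, and fix $0<a<\sup D_f$.*

(i) *We have $n^*(k)=o(k/\log k)$ for every $b>a$ if and only if $f$ extends to an entire function with $\log\max_{|z|=r}|f(z)|=o(r^{1/3})$.*

(ii) *Every $b>a$ admits $c>0$ with $n^*(k)=O(k^{1-c})$ if and only if $f$ is a polynomial.*

*Proof.* We first show that, for subcritical $f$, $B(0)\le a$ holds exactly when $f\in\mathcal E_0$. One direction follows by taking $h=f$. Conversely, let $h$ attain $B(0)\le a$. Because $a<\sup D_f$, each $x\ge0$ is an atom of some $\mu\in\mathcal M$ with $\mu(f)=a$. To obtain one, mix $\nu_x$, $\delta_1$ and a measure with $f$-integral above $a$. Then $\mu(h-f)\le0$ and $h\ge f$ force $h(x)=f(x)$.

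By Theorem 2 and Proposition 3(i), a subcritical $f\notin\mathcal E_0$ thus needs $\gtrsim k/\log k$ samples for some $b>a$. For doubling $f$, both claims now follow from Proposition 1(iii) and Theorem 1.

For amplifying $f$, (10) in Appendix C shows that $T(k)=o(k/\log k)$ exactly when $\log f(x)=o(x^{1/3})$. If this holds and $f\in\mathcal E_0$, then (11) gives the same bound in the complex plane. So (i) follows from Theorem 3. Finally, $T(k)\ge k^{1-o(1)}$, which gives (ii). ∎

**Remark 1.** Proposition 1(i) makes the classification easy to apply.

- If $f=o(x^2)$, every polynomial majorant with finite $S$ is affine, so $B(0)=b_1$.
- If $f=g\asymp x^\alpha$ at infinity with noninteger $\alpha>1$, there is no such majorant, so $B(0)=\infty$.
- If $f=g=|x-1|^3$, then $b_2=\infty$ and $a<B(0)=b_3\le a+2a^{2/3}$. The last bound uses $h=(x-1)^2(x+1)$.
- The function $\sum_jx^j/(rj)!=r^{-1}\sum_{\omega^r=1}e^{\omega x^{1/r}}$ has $\rho=1/r$ and $T(k)\asymp k(\log k)^{2-r}$. It lies in $\mathcal E_0$ for $r\ge3$.

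In particular, moderate amplification can beat $k/\log k$ by any power of $\log k$.

The constant in (8) can be evaluated in a basic case. Let $\beta=0.2801\ldots$ be Bernstein's constant, the least uniform error in approximating $|t|$ on $\mathbb R$ by an entire function of exponential type $1$ [19].

**Corollary 3.** *Let both divergences be TV, and let $0<a<1$. As $b\downarrow a$, the lower and upper limits in $k$ of $n^*(k)\log k/k$ are both asymptotic to $\beta^2(1-a)^2/(b-a)^2$.*

The proof is in Appendix D.

### B. The Two Roles of M-I Divergence

We have $e^{D_\varpi}-1=D_{f_\varpi}$, where
$$f_\varpi(x)=xe^{\varpi(x-1)}-1-(1+\varpi)(x-1).$$

**Corollary 4.** *If $f=g=f_\varpi$, then $n^*(k)\asymp k\log k$ for all $0<a<b$. If $f=f_\varpi$ and $g$ has polynomial growth, then every $b>\bar b$ admits an $m\ge2$ with $n^*(k)\lesssim k^{1-1/m}$.*

*Proof.* The generator $f_\varpi$ is amplifying with $\rho=1$ and $T(k)\sim\varpi k\log k$. Theorem 3 gives the first claim.

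For the second, it suffices by Theorem 1 to show $\inf_mb_m\le\bar b$. Let $s<\inf_mb_m$. Proposition 2 gives, for every $m$, a pair with $m$ equal moments, $\mu_0\in\mathcal M$ and $\mu_1(g)>s$. Each fixed moment is eventually bounded along this sequence. A weak subsequential limit therefore has all moments equal, mean $1$, $\mu_0(f)\le a$ and $\mu_1(g)\ge s$.

The limit $\mu_0$ has an exponential moment, so it is determined by its moments. Hence $\mu_0=\mu_1$. Collapse its tail beyond $R$ to the barycenter of that tail, which gives a member of $\mathcal M$. Letting $R\to\infty$ yields $s\le\bar b$. ∎

Thus M-I divergence is harder to measure than K-L divergence by a factor of order $\log^2k$. As a definition of closeness, however, it permits strongly sublinear tests. K-L divergence does not, by Remark 1.

### C. Outlier Detection with an Unknown Number of Outliers

Consider independent sequences, each drawn from its own distribution. Typical sequences satisfy $H_0$, outliers satisfy $H_1$, and the number of outliers is unrestricted.

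**Remark 2.** Take $Q$ uniform and $b$ as in (8), with $\Omega_b>0$. Appendix B shows that the length $\Omega_b^2k/(4\log k)$ is a sharp threshold. At $1+\varepsilon$ times this length, Algorithm 1 mislabels a vanishing expected fraction of the sequences. At $1-\varepsilon$ times this length, every procedure mislabels an expected fraction at least $1/2-o(1)$ in the worst case.

For the latter claim, draw the labels by fair coins. Then draw the distributions independently from the priors of Appendix B, conditioned on their hypotheses. The other sequences carry no information about a given label.

Knowledge of the reference is essential for all the faster rates.

**Corollary 5.** *Suppose that $Q$ is unknown apart from the promise $q_i\ge1/k$, and that $n$ samples are drawn from each of $P$ and $Q$. For any generators $f,g$, any $a>0$ and any $b<\sup D_g$, testing requires $n\gtrsim k/\log k$ in the worst case.*

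*Proof.* Let $P=U$ be uniform on $\lfloor\varepsilon k\rfloor$ symbols, and let $Q=\varepsilon U+(1-\varepsilon)R$. Then $D_f(U\|Q)=D_{\tilde f}(R\|U)$, where
$$\tilde f(x)=yf(1/y),\qquad y=\varepsilon+(1-\varepsilon)x.$$
Define $\tilde g$ likewise. Both are generators of at most linear growth. For this pair, $B(0)=b_1=\varepsilon g(1/\varepsilon)+(1-\varepsilon)g(0)$, which exceeds $b$ for small $\varepsilon$. Samples from $R$ simulate samples from $Q$, so Proposition 3(i) and Theorem 2 apply. ∎

## V. Conclusion

For the classes studied here, the cost of measuring an information distance is governed by the entire majorants of its generator and by its growth. The degree of a polynomial majorant gives the exponent of $k$. The type of an entire majorant gives the constant in front of $k/\log k$. For amplifying generators, the cost $T(k)$ of resolving one frequent symbol must be added.

We have not treated the critical levels, levels that shrink with $k$, or generators that are infinite at zero. The exact order for general pairs of distinct superpolynomial generators also remains open.

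## Appendix A: Proof of Theorem 1

*Upper bound.* Choose a polynomial $h\ge g$ of degree $r\le m$ with $S(h)<b$. Put $\psi=1+h\asymp(1+x)^r$ and $Z=\hat\psi(N)$. With $\lambda=Ak^{-1/m}$ and $A\ge1$, (4) gives
$$V(x)\le C\sum_{j=1}^r\lambda^{-j}(1+x)^{2r-j}\le\frac CA\,\psi\sum_{j=1}^rk^{j/r}\psi^{1-j/r}\le\frac{C'}A(k\psi+\psi^2).$$
Lemma 2 applies when $A$ is large.

*Lower bound.* Proposition 2 gives fixed compactly supported measures with $m-1$ equal moments, $\mu_0\in\mathcal M$ and $\mu_1(g)>b$. Mix both with a small multiple of $\delta_1$, so that also $\mu_0(f)<a$.

Take $\lambda=ck^{-1/m}$. Lemma 5 with $e^\tau=1/\lambda$ bounds the distance between the mixtures by $C\lambda^m$. Their $k$-fold products are thus within $Cc^m$, and Lemma 4 applies for small $c$. ∎

## Appendix B: Proof of Theorem 2

*Upper bound.* Choose $h\in\mathcal E_\Omega$ with $h\ge g$ and $S(h)<b$. Fix $c>\Omega^2/4$ and put
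$$\psi=1+h,\qquad\lambda=c/\log k,\qquad X=\log^3k.$$
We verify Lemma 3 for every fixed $\varepsilon$. Conditions (a) and (b) are immediate. The Lipschitz constant in (d) is $O(X^{\sigma-1/2})=o(\sqrt\lambda)$, because $\sigma<1/3$.

For (c), Proposition 1 gives $|\psi(z)|\le C\exp(C|z|^\sigma+\Omega|\operatorname{Im}\sqrt z|)$. We also have the identity
$$|z-x|^2=(|z|-x)^2+4x(\operatorname{Im}\sqrt z)^2.$$
At $z=x+\sqrt{x/\lambda}\,\zeta$, this identity and direct integration give
$$|\operatorname{Im}\sqrt z|\le\frac{|\zeta|}{2\sqrt\lambda},\qquad\mathbb Ee^{t|\zeta|}\le C(1+t)e^{t^2/4}\quad(t\ge0).\tag{9}$$
Moreover $|z|^\sigma\le(2x)^\sigma+(|\zeta|/\sqrt\lambda)^{2\sigma}$, and the last term is sublinear in $|\zeta|/\sqrt\lambda$. By (4), for any fixed $\Omega'>\Omega$,
$$\mathbb E\hat\psi(N)^2\le C\exp\Big(Cx^\sigma+\frac{\Omega'^2}{4\lambda}\Big)=Ce^{Cx^\sigma}k^{\Omega'^2/(4c)}.$$
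Choose $\Omega'^2<4c$. Since $X^\sigma=o(\log k)$, condition (c) follows.

By Lemma 2, the errors tend to zero with $(1+\theta+o(1))ck/\log k$ samples. Let $\theta\downarrow0$ and $c\downarrow\Omega^2/4$.

*Lower bound.* Let $f,g$ be subcritical with exponent $\sigma<1/2$. We may assume $\Omega>0$. Fix $0<c<\Omega^2/4$ and $\delta>0$ with $2\sigma(1+\delta)<1$. Put
$$\lambda=c/\log k,\qquad L=\lceil(\log k)^{1+\delta}\rceil,\qquad X=4L^2/\Omega^2.$$
Use Proposition 2, and mix both measures with a small fixed multiple of $\delta_1$. For large $k$ this gives mean-one measures $\mu_0,\mu_1$ on $[0,X]$ with $L$ equal moments and
$$\mu_0(f)\le a'<a,\qquad\mu_1(g)\ge b'>b,$$
where $a',b'$ are fixed. Apply Lemma 5 with $\tau=L/(\lambda X)\to0$:
$$\Delta:=\|\mu_0^{(\lambda)}-\mu_1^{(\lambda)}\|_1\le\frac4\tau\exp\Big(-(1-o(1))\frac{L^2}{2\lambda X}\Big)=k^{-\Omega^2/(8c)+o(1)}.$$
Thus $\Delta^2\le k^{-1-c'}$ for some $c'>0$.

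To exploit this square, we add a common background. Let $Y=10X$, and define $\Lambda$ as in Lemma 4. Then $\Lambda\to\infty$ and $\log\Lambda=O(X^\sigma)=o(\log k)$. Set
$$\nu_j=(1-\Lambda^{-3})\mu_j+\Lambda^{-3}\,\mathrm{Unif}[0,Y].$$
The means and the integrals of $f,g$ change by $O(\Lambda^{-2})$.

The Poisson mixture of the uniform law gives a count $r$ the probability $(\lambda Y)^{-1}\mathbb P\{\mathrm{Gamma}(r+1)\le\lambda Y\}$. For $r\le4\lambda X$, Markov's inequality shows that this is at least $1/(2\lambda Y)$. Under each $\mu_j^{(\lambda)}$, larger counts have total probability at most $e^{-\lambda X}$. Since $\lambda X/\log k\to\infty$,
$$\sum_r\Big(\sqrt{\nu_0^{(\lambda)}(r)}-\sqrt{\nu_1^{(\lambda)}(r)}\Big)^2\le2\lambda Y\Lambda^3\Delta^2+2e^{-\lambda X}=o(1/k).$$
The $k$-fold products are therefore within $o(1)$ in TV. Lemma 4 gives $n^*(k)\ge(c-o(1))k/\log k$. Let $c\uparrow\Omega^2/4$. ∎

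## Appendix C: Proof of Theorem 3

Write $d=d_f$ and $\phi=\log w$, so that $x\phi'=d$. The function $d$ is regularly varying with index $\rho$, and l'Hôpital's rule gives $d/\phi\to\rho$. Thus
$$d(x),\ \phi(x)=x^{\rho+o(1)},\qquad d=(\rho+o(1))\phi,\qquad\frac{T(k)\log k}k=\frac{d(x_k)^2\phi(x_k)}{x_k}.\tag{10}$$

*Step 1: $n^*\gtrsim T$.* Let $Q$ be uniform. Let $P_x$ give one symbol probability $x/k$ and spread the rest evenly. For $x=o(k)$, we have $D_f(P_x\|Q)=f(x)/k+o(1)$.

Choose $x',x''>1$ with $f(x')=ak/2$ and $f(x'')=2bk$. At both points $\phi=\log k+O(1)$, so both equal $x_k(1+O(1/d(x_k)))$. Hence
$$\chi^2(P_{x''}\|P_{x'})=\frac{(x''-x')^2}{x'(k-x')}\lesssim\frac1{T(k)}.$$
Distinguishing this pair requires $\gtrsim T(k)$ samples.

*Step 2: $n^*\lesssim T+k/\log k$.* For $\rho<1/3$, this follows from Theorem 2 and Proposition 3(iii), since $\bar b\le a<b$. Suppose that $\rho\ge1/3$. For a large constant $A$, define $\lambda,\Omega$ and $X>1$ by
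$$\lambda=A\Big(\frac{T(k)}k+\frac1{\log k}\Big),\qquad\Omega^2=\lambda\log k,\qquad w(4X)=k^{1/4}.$$
We verify Lemma 3 with $h=f$ and $\theta=1$.

Regular variation gives $X\asymp x_k$ and $\lambda X\gtrsim\log^2k$, which is (a). Where $x\ge X/16$ and $w(x)\le(1+b)k$, we have $x\asymp x_k$. There $2d(x)/\sqrt x\le C\sqrt{\lambda/A}$, which gives (d).

Next, $\Omega^2\ge A$, and (10) gives $\Omega^3\ge X^{9\rho/2-3/2+o(1)}$. The integral $I(4X)$ in (3) is bounded if $\rho<3/8$. Otherwise it is at most $X^{4\rho-3/2+o(1)}=o(\Omega^3)$. So for any $\varepsilon>0$, with $A$ and then $k$ large, Lemma 1 applies to
$$\Psi(y)=\log\min\{w(y^2),k^{1/4}\}.$$
The function $\psi(z)=H(\sqrt z)$ satisfies (b), with $C\varepsilon$ in place of $\varepsilon$. It also satisfies $|\psi(z)|\le Ck^{1/4}e^{\Omega|\operatorname{Im}\sqrt z|}$. By (4) and (9), $\mathbb E\hat\psi(N)^2\le k^{3/4+o(1)}$ for all $x$, which is (c). Lemma 2 completes this step.

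If $\rho>1/3$, then $k/\log k=o(T(k))$ by (10), and the theorem is proved. Assume henceforth that $\rho\le1/3$, so $f$ is subcritical. If $b<B(0)$, then Proposition 3(i) and Theorem 2 give $n^*\gtrsim k/\log k$, as required.

*Step 3: $n^*\lesssim T$ when $b>B(0)$.* Choose $h\in\mathcal E_0$ with $h\ge f$ and $S(h)<b$. Put $\psi=1+h$. Proposition 1(i) gives $w\le\psi\le Cw$.

Fix $\sigma\in(\rho,1/2)$. Choose $x_0$ such that, on $[x_0,\infty)$, $d$ is nondecreasing and $d(x)x^{-\sigma}$ is decreasing. There $\phi$ is a concave function of $x^\sigma$. Its tangent at any $R\ge x_0$ gives
$$\phi(x)\le C+\phi(R)+\frac{d(R)}\sigma\big((x/R)^\sigma-1\big),\qquad x\ge0.$$
The constant covers $x<x_0$ uniformly in $R$, because the slopes $d(R)R^{-\sigma}$ are bounded.

Apply (1) with $\Omega=0$. For $s\in[0,1]$ and $t\in\mathbb C$, we have $u(s+t)\le1+C|t|$. Indeed, $u\le1$ near $0$, $u$ is locally Lipschitz elsewhere, and $u$ grows sublinearly. Consequently,
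$$|\psi(x+t)|\le Cw(R)\,e^{Cd(R)|t|/R},\qquad0\le x\le R,\quad R\ge x_0.\tag{11}$$
Cauchy's inequality on a circle of radius $jR/d(R)$ then yields
$$|\psi^{(j)}(x)|\le Cw(R)\big(Cd(R)/R\big)^j,\qquad j\ge1.$$

Take $Z=\hat\psi(N)$ and $\lambda=AT(k)/k$. In (4), bound one factor $\psi^{(j)}(x)$ using $R_1=\max\{x,x_0\}$, and the other using $R_2=\max\{x,x_k\}$. Since $d$ is nondecreasing and $d(x)^2/x$ is decreasing,
$$\frac x\lambda\cdot\frac{d(R_1)d(R_2)}{R_1R_2}\le\frac{d(R_2)^2}{\lambda R_2}\le\frac1A.$$
Summing over $j\ge1$ gives
$$V(x)\le Cw(x)\big(k+w(x)\big)\big(e^{C/A}-1\big).$$
For large $A$, Lemma 2 applies. ∎

## Appendix D: Proof of Corollary 3

Here $f=g=(1-x)^+$. Put $G(y)=(1-y^2)^+$. By Theorem 2, it suffices to prove
$$\Omega\,(B(\Omega)-a)\to2\beta(1-a)\qquad(\Omega\to\infty).$$

*Upper limit.* Choose an even real entire $E$ of type $1$ with $0\le E(t)-|t|\le2\beta$. Given $\varepsilon>0$, choose an even Schwartz function $0\le\chi\le1$ of finite exponential type $\Omega_0$, with $\chi(0)=1$. By dilation, we can arrange that
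$$\chi(y-1)+\chi(y+1)\le\min\{y^2,1\}+\varepsilon.$$
Write $G(y)=\sum_\pm|y\pm1|\chi(y\pm1)+G_1(y)$. The remainder $G_1$ is bounded and has a Lipschitz derivative. Its convolution with $\Omega K(\Omega\,\cdot)$ therefore approximates it within $O(\Omega^{-2})$.

Replace $G_1$ by this convolution, replace $|y\pm1|$ by $E(\Omega(y\pm1))/\Omega$, and add a constant of size $O(\Omega^{-2})$. We obtain $h\in\mathcal E_{\Omega+\Omega_0}$ with
$$f\le h\le f+\frac{2\beta}\Omega(1-f+\varepsilon)+O(\Omega^{-2}).$$
For large $\Omega$, it follows that $S(h)\le a+2\beta(1-a+\varepsilon)/\Omega+O(\Omega^{-2})$.

*Lower limit.* Suppose that, along a sequence $\Omega\to\infty$, there are $h\in\mathcal E_\Omega$ with $h\ge f$ and $S(h)\le a+c/\Omega$. Then $\mu(h-f)\le c/\Omega$ whenever $\mu\in\mathcal M$ and $\mu(f)=a$.

Such a measure can contain $\nu_x$ with weight $\min\{a,1-a\}/2$. Hence $h-f\le C(1+x)/\Omega$ everywhere. For $x$ near $1$, such a measure can give $x$ mass at least $1-a-\varepsilon$, with the rest at $0$ and at one distant point. Hence $h(x)-f(x)\le c/((1-a-\varepsilon)\Omega)$ near $1$.

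The functions $t\mapsto\Omega\,h((1+t/\Omega)^2)$ have type at most $1$ and are uniformly $O(1+t^2)$ on $\mathbb R$. By the Phragmén–Lindelöf and Montel theorems, a subsequence converges to a function $E$ of type at most $1$. Since $\Omega G(1+t/\Omega)\to|t|-t$,
$$0\le E(t)+t-|t|\le\frac c{1-a}.$$
The definition of $\beta$ gives $c\ge2\beta(1-a)$. ∎
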